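\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\Hol}{\mathcal H^{\alpha}_{\lambda,R}([0,1]^d)}
\newcommand{\Net}{\mathcal N}
\newcommand{\Nets}{\mathcal N^{\mathrm{skip}}}
\newcommand{\Linf}{L^\infty([0,1]^d)}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Neuron Count and Optimal Bit Complexity:\\ A Short Proof}
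\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Wang and Wang proved that, for $d\ge2$, the smallest feedforward
architecture that is dense in $C([0,1]^d)$ has exactly $d+1$ hidden neurons,
and that a closed-form network of this size approximates $\alpha$-H\"older
functions with the optimal number $\Theta(\varepsilon^{-d/\alpha})$ of bits.
We give a short, self-contained proof. For sufficiency, we read the target
along a folded path through the grid and round it to a walk with steps $\pm1$.
The steps are the binary digits of one bias, and the activation adds them up.
For necessity, we evaluate the error at the four vertices of a parallelogram.
This needs no hypothesis on the activation and gives the error bound $1/4$ in
every dimension $d\ge2$. A variant of the construction attains $d+1$ neurons
with an elementary activation, which answers a question of the same authors.
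\end{abstract}

\section{Introduction}
\label{sec:intro}

The classical universal approximation theorems \cite{cybenko,leshno} reach
higher accuracy by adding neurons. Maiorov and Pinkus \cite{maiorovpinkus}
showed that, with a specially built activation, one finite architecture is
already dense in $C([0,1]^d)$, and elementary activations with this property
were found in \cite{yarotsky2021,zhang2022}. The least possible size of such an
architecture was determined by Cheng, Wang and Wang \cite{cww}. Their main
result (Theorems~3.1, 3.4 and~5.1 and Proposition~5.2 there) has three parts.
\begin{enumerate}[label=(\Alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item There is an explicit, locally bounded, piecewise-constant activation,
independent of $d$, for which networks of widths $(d,1)$ with closed-form
rational parameters approximate each $f\in C([0,1]^d)$ to any uniform accuracy
$\varepsilon$.
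\item If $d\ge2$ and the activation is locally integrable, then no architecture
with at most $d$ hidden neurons is dense, even with skip connections from the
hidden layers to the output.
\item On a bounded $\alpha$-H\"older class, the networks in~(A) can be chosen
with $O(\varepsilon^{-d/\alpha})$ bits, and every fixed architecture needs
$\Omega(\varepsilon^{-d/\alpha})$ bits.
\end{enumerate}
We know of no proof other than the original one. Its work is concentrated in
two places, and we shorten both. The activation that we exhibit for (A) and~(C)
is different from those of \cite{cww}.

\paragraph{Why are $d$ neurons too few?}
In \cite{cww}, a first layer of width less than $d$ is excluded by linear
algebra. A single hidden layer is excluded by differentiating it, in the sense
of distributions, once for each neuron. An analytic target, a family of test
functions and two compactness arguments then give a positive error bound. For
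continuous activations, the non-density of sums of a fixed number of ridge
functions goes back to Lin and Pinkus \cite{linpinkus}.

We observe that \textbf{two directions are enough}, whatever $d$ is. A network
with at most $d$ hidden neurons is a sum of two functions, each constant along
some direction. Its alternating sum over the vertices of a suitable
parallelogram is therefore $0$, while that of a fixed bump is $1$. The
four-point test itself is classical in approximation by sums of two functions;
see Diliberto and Straus \cite{diliberto} and the closed paths in
\cite{ismailov}.

\paragraph{How does one neuron store the target?}
To avoid a logarithmic loss in~(C), one stores differences of neighboring grid
values. In \cite{cww} they are taken along a spanning tree. The decoder must
then know the grid, so the activation has a separate block for every resolution
and dimension, and the bit count requires estimates for the positions of these
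blocks. We arrange instead that \textbf{consecutive addresses always denote
neighboring points}. The decoder then needs no information about the grid, and
a sum of Rademacher functions does the job:
\begin{equation}
\tau(t):=\begin{cases}
\lfloor t\rfloor,& t\le0,\\[2pt]
\displaystyle\sum_{k=1}^{\lfloor t\rfloor}(-1)^{\lfloor 2^kt\rfloor},& t\ge0.
\end{cases}
\label{eq:tau}
\end{equation}
An empty sum is $0$, so the two branches agree at the origin.

Several ingredients are borrowed. The use of the negative branch as a floor
that computes a cell address follows \cite{cww}. Coding a Lipschitz function by
a walk with steps $\pm1$ is due to Kolmogorov and Tikhomirov \cite{kt}. Bit
extraction in networks comes from \cite{bartlett}, and stored differences are
used in \cite{yarotsky2018,li}. The closest relative of our encoding is the
ReLU construction of Shen, Yang and Zhang \cite{shen}, which leaves gaps
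between addresses, fills them with slowly varying values, and decodes by
partial sums of bits. Here a single formula, \eqref{eq:path}, fills the gaps,
and the address and the data enter one neuron as the integer and fractional
parts of its input.

\paragraph{Elementary activations.}
With an \emph{elementary} activation, that is, one given by a finite formula in
standard functions, \cite{cww} uses $d+3$ neurons, or $d+2$ with a skip
connection. Its first open problem asks whether $d+1$ is possible. Storing the
data in the fractional part settles this too. Table~\ref{tab:comparison}
compares the two treatments.

\begin{table}[t]
\caption{The original proof and the present one.}
\label{tab:comparison}
\centering
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
 & \textbf{Cheng, Wang and Wang \cite{cww}} & \textbf{This paper}\\
\midrule
Necessity: method & distributions, analyticity, compactness & four function values\\
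Necessity: activation & locally integrable & arbitrary\\
Necessity: error bound & not explicit & $1/4$\\
Optimal encoding & base-$5$ differences on a tree & binary steps on a path\\
Optimal decoder & one lookup block for each grid & formula~\eqref{eq:tau}\\
Bit count & estimates of block offsets & length of a binary fraction\\
Elementary activation & $d+3$ neurons ($d+2$ with a skip) & $d+1$ neurons\\
\bottomrule
\end{tabular}
\end{table}

The \textbf{main contributions} are the following.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Neuron count.} We prove (A) in Theorem~\ref{thm:upper}, and (B),
without local integrability, in Theorem~\ref{thm:lower}.
\item \textbf{Elementary activation.} We attain widths $(d,1)$ with one
elementary activation and closed-form parameters
(Theorem~\ref{thm:elementary}).
\item \textbf{Bit complexity.} We prove (C) in Theorem~\ref{thm:bits} and
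Proposition~\ref{prop:entropy}.
\end{enumerate}
Section~\ref{sec:setting} fixes the notation and defines the path.
Sections~\ref{sec:count}, \ref{sec:elementary} and~\ref{sec:bits} treat the
three items in turn, and Section~\ref{sec:discussion} lists limitations and
open problems. The appendices hold the remaining proofs. No proof relies on a
cited result.

\section{Setting}
\label{sec:setting}

The function class, the networks and the bit complexity are those of
\cite{cww}. Only the treatment of the grid differs.

\paragraph{H\"older class.}
For $d\in\N_+$, $\alpha\in(0,1]$ and $\lambda,R>0$, the class $\Hol$ consists
of all $f:[0,1]^d\to[-R,R]$ with
$|f(\bx)-f(\by)|\le\lambda\|\bx-\by\|_\infty^\alpha$ for all $\bx,\by$.

\paragraph{Networks.}
Let $\phi:\R\to\R$ act componentwise, and let
$\bm n=(n_1,\dots,n_L)\in\N_+^L$. The class $\Nets(\bm n;\phi)$ consists of the
functions
\[
\Phi(\bx)=b_{L+1}+\sum_{k=1}^L\bm a_k^\top h_k(\bx),\qquad
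h_0(\bx)=\bx,\quad
h_k(\bx)=\phi\bigl(W_kh_{k-1}(\bx)+\bb_k\bigr)\in\R^{n_k},
\]
with arbitrary real weights and biases. These formulas define $\Phi$ on all of
$\R^d$. The subclass $\Net(\bm n;\phi)$ without skip connections is given by
$\bm a_k=0$ for $k<L$. There are $|\bm n|:=n_1+\dots+n_L$ hidden neurons.

\begin{definition}[Universality]
A network class is \emph{universal} if it approximates every
$f\in C([0,1]^d)$ arbitrarily well in $\|\cdot\|_{\Linf}$. We write $\nu_d$ for
the least $|\bm n|$ such that $\Net(\bm n;\phi)$ is universal for some
$\phi\in L^1_{\mathrm{loc}}(\R)$.
\end{definition}

Our upper bounds hold at every point, and our lower bounds survive the removal
of a null set. The norm may therefore be read as a supremum or as an essential
supremum.

\paragraph{Bit complexity.}
A nonzero rational $a/b$ in lowest terms, with $b>0$, takes
$1+\lceil\log_2(|a|+1)\rceil+\lceil\log_2(b+1)\rceil$ bits. For a network with
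rational parameters, $\bit(\Phi)$ is the total over its nonzero weights and
biases.

\paragraph{A folded path through the grid.}
Given $f\in C([0,1]^d)$ and $\varepsilon>0$, let $\delta$ be the power of two
in $(\varepsilon/4,\varepsilon/2]$. By uniform continuity, choose $M\in\N_+$
such that
\begin{equation}
\|\bx-\by\|_\infty\le1/M\quad\Longrightarrow\quad|f(\bx)-f(\by)|\le\delta,
\label{eq:M}
\end{equation}
and put $K:=(2M)^d$. Define the \emph{address} of $\bx\in[0,1]^d$, and points
$\bx^{(k)}\in[0,1]^d$ for $0\le k<K$, by
\begin{equation}
r(\bx):=\sum_{j=1}^d(2M)^{j-1}\lfloor Mx_j\rfloor,
\qquad
x^{(k)}_j:=\frac1M\dist\Bigl(\Bigl\lfloor\frac{k}{(2M)^{j-1}}\Bigr\rfloor,\,2M\Z\Bigr).
\label{eq:path}
\end{equation}
In words, we count in base $2M$ and fold each digit $a$ to $\min\{a,2M-a\}$, so
that a carry causes no jump. For $d=M=2$, the points $2\bx^{(k)}$ are $(0,0)$,
$(1,0)$, $(2,0)$, $(1,0)$, $(0,1)$, $(1,1)$, and so on.

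When $k$ increases by one, each $\lfloor k/(2M)^{j-1}\rfloor$ increases by $0$
or $1$, so $\|\bx^{(k)}-\bx^{(k-1)}\|_\infty\le1/M$. The base-$2M$ digits of
$r(\bx)$ are the numbers $\lfloor Mx_j\rfloor\le M$, which folding leaves
unchanged. Hence $0\le r(\bx)<K$ and $x_j^{(r(\bx))}=\lfloor Mx_j\rfloor/M$.
By~\eqref{eq:M}, these two facts give
\begin{equation}
\bigl|f(\bx^{(k)})-f(\bx^{(k-1)})\bigr|\le\delta,
\qquad
\bigl|f(\bx)-f(\bx^{(r(\bx))})\bigr|\le\delta .
\label{eq:close}
\end{equation}
For $f\in\Hol$ we always take
\begin{equation}
M:=\bigl\lceil(\lambda/\delta)^{1/\alpha}\bigr\rceil,
\qquad\text{so that}\qquad
K=\Theta(\varepsilon^{-d/\alpha})\quad\text{as }\varepsilon\to0 .
\label{eq:rates}
\end{equation}

\section{Optimal neuron count: $d+1$}
\label{sec:count}

\subsection{Sufficiency: a $(d,1)$ network that follows a walk}
\label{subsec:upper}

\paragraph{The activation.}
For an integer $n\ge0$, the restriction of $\tau$ in~\eqref{eq:tau} to
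$[n,n+1)$ is bounded by $n$ and constant on each half-open dyadic interval of
length $2^{-n}$. So $\tau$ is a step function on every bounded interval, and in
particular it is locally bounded and locally integrable.

\paragraph{The walk.}
Round $g_k:=f(\bx^{(k)})/\delta$ to a nearest integer of the same parity
as~$k$:
\begin{equation}
q_k:=k+2\Bigl\lfloor\frac{g_k-k+1}{2}\Bigr\rfloor,
\qquad -1<q_k-g_k\le1 .
\label{eq:q}
\end{equation}
Since $|g_k-g_{k-1}|\le1$ by~\eqref{eq:close}, the odd integer $q_k-q_{k-1}$
has absolute value less than $3$. Thus $q_k-q_{k-1}=(-1)^{\beta_k}$ with
$\beta_k\in\{0,1\}$. Set
\begin{equation}
\theta_f:=\sum_{k=1}^{K-1}\beta_k2^{-k}\in[0,1).
\label{eq:theta}
\end{equation}
For an integer $0\le r<K$, the number $r+\theta_f$ has integer part $r$, and
$\lfloor2^k(r+\theta_f)\rfloor\equiv\beta_k\pmod 2$ for $1\le k<K$. Therefore
\begin{equation}
\tau(r+\theta_f)=\sum_{k=1}^r(-1)^{\beta_k}=q_r-q_0 .
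\label{eq:decode}
\end{equation}

\paragraph{The network.}
For $\bx\in[0,1]^d$ we have $Mx_j-M\le0$, so \eqref{eq:tau}, \eqref{eq:path}
and~\eqref{eq:decode} give
\begin{align}
u_j(\bx)&:=\tau(Mx_j-M)=\lfloor Mx_j\rfloor-M,\quad j=1,\dots,d,
&&\text{(layer 1)}\label{eq:layer1}\\
z(\bx)&:=\tau\Bigl(\theta_f+\sum_{j=1}^d(2M)^{j-1}\bigl(u_j(\bx)+M\bigr)\Bigr)
=q_{r(\bx)}-q_0,
&&\text{(layer 2)}\label{eq:layer2}\\
\Phi^\tau_{f,\varepsilon}(\bx)&:=\delta q_0+\delta z(\bx)=\delta q_{r(\bx)}.
&&\text{(output)}\label{eq:output}
\end{align}
By~\eqref{eq:q}, the output is within $\delta$ of $f(\bx^{(r(\bx))})$, which is
within $\delta$ of $f(\bx)$ by~\eqref{eq:close}. As $2\delta\le\varepsilon$, we
have proved~(A):

\begin{theorem}[$d+1$ neurons suffice]
\label{thm:upper}
Let $d\in\N_+$, $f\in C([0,1]^d)$ and $\varepsilon>0$. The network
$\Phi^\tau_{f,\varepsilon}\in\Net((d,1);\tau)$
in~\eqref{eq:layer1}--\eqref{eq:output} has at most $3d+3$ nonzero parameters,
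all of them dyadic rationals, and
\[
|f(\bx)-\Phi^\tau_{f,\varepsilon}(\bx)|\le\varepsilon
\qquad\text{for every }\bx\in[0,1]^d .
\]
\end{theorem}

\subsection{Necessity: four points rule out $d$ neurons}
\label{subsec:lower}

Call $F:\R^d\to\R$ \emph{cylindrical} if there is a vector $\bv\ne0$ with
$F(\bx+t\bv)=F(\bx)$ for all $\bx\in\R^d$ and $t\in\R$. We use a single target,
the bump
\begin{equation}
f_*(\bx):=\min\bigl\{1,\max\{0,\,2-16\|\bx-\bc\|_2\}\bigr\},
\qquad\bc:=(\tfrac12,\dots,\tfrac12).
\label{eq:bump}
\end{equation}

\begin{proposition}[Splitting]
\label{prop:split}
If $d\ge2$, $|\bm n|\le d$ and $\phi:\R\to\R$ is arbitrary, then every
$\Phi\in\Nets(\bm n;\phi)$ is a sum of two cylindrical functions.
\end{proposition}

\begin{proposition}[Parallelogram obstruction]
\label{prop:four}
If $\Phi$ is a sum of two cylindrical functions, then
$\|f_*-\Phi\|_{\Linf}\ge1/4$.
\end{proposition}

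Both are proved in Appendix~\ref{app:lower}. Together they give~(B) for every
activation, and Theorem~\ref{thm:upper} supplies the matching upper bound:

\begin{theorem}[$d+1$ neurons are necessary]
\label{thm:lower}
Let $d\ge2$, $|\bm n|\le d$, and let $\phi:\R\to\R$ be arbitrary. Then
$\|f_*-\Phi\|_{\Linf}\ge1/4$ for all $\Phi\in\Nets(\bm n;\phi)$, so this class
is not universal. Hence $\nu_d=d+1$.
\end{theorem}

\begin{remark}[H\"older targets]
The bump is Lipschitz, so a small positive multiple of it lies in $\Hol$.
Network classes are closed under scalar multiples. Thus $d$ neurons fail on
each H\"older class as well.
\end{remark}

\section{Elementary activation: $d+1$ neurons}
\label{sec:elementary}

This section is not needed for (A)--(C). The number of terms in~\eqref{eq:tau}
grows with $t$. If we store the values instead of their differences, a shift of
the binary expansion can replace the sum. This is the doubling-map decoder of
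one-parameter curve fitting \cite{piantadosi,boue}. With
$\{y\}:=y-\lfloor y\rfloor$, let
\begin{equation}
\eta(t):=\begin{cases}
\lfloor t\rfloor,&t\le0,\\
\bigl\{2^{\lfloor t\rfloor}\,t\bigr\},&t\ge0 .
\end{cases}
\label{eq:eta}
\end{equation}
Let $N$ be the least positive integer with $|f|\le N$, let $s$ be the least
positive integer with $2^s\delta>2N$, and put $B:=2^s$. Set
\[
p_k:=\Bigl\lfloor\frac{f(\bx^{(k)})+N}{\delta}\Bigr\rfloor\in\{0,\dots,B-1\},
\qquad
\xi_f:=\sum_{k=0}^{K-1}p_kB^{-k-1}\in[0,1),
\]
and define
\begin{equation}
\Phi^\eta_{f,\varepsilon}(\bx):=-N+\delta B\,
\eta\Bigl(\xi_f+s\sum_{j=1}^d(2M)^{j-1}\bigl(\eta(Mx_j-M)+M\bigr)\Bigr).
\label{eq:el-network}
\end{equation}

\begin{theorem}[Elementary activation]
\label{thm:elementary}
Let $d\in\N_+$, $f\in C([0,1]^d)$ and $\varepsilon>0$. The network
$\Phi^\eta_{f,\varepsilon}\in\Net((d,1);\eta)$ has dyadic rational parameters
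and satisfies $|f(\bx)-\Phi^\eta_{f,\varepsilon}(\bx)|\le\varepsilon$ for every
$\bx\in[0,1]^d$.
\end{theorem}

The proof is in Appendix~\ref{app:elementary}. This answers open problem~(i) in
Section~7 of \cite{cww}.

\section{Bit complexity}
\label{sec:bits}

The bias~\eqref{eq:theta} has one binary digit for each step of the path, and
the other parameters are short. This gives the upper bound in~(C).

\begin{theorem}[Bits used by the two networks]
\label{thm:bits}
Fix $d\in\N_+$, $\alpha\in(0,1]$ and $\lambda,R>0$, and take $M$ as
in~\eqref{eq:rates}. As $\varepsilon\to0$, with suprema over $f\in\Hol$,
\[
\sup_f\bit(\Phi^\tau_{f,\varepsilon})=\Theta\bigl(\varepsilon^{-d/\alpha}\bigr),
\qquad
\sup_f\bit(\Phi^\eta_{f,\varepsilon})
=O\bigl(\varepsilon^{-d/\alpha}\log(1/\varepsilon)\bigr).
\]
\end{theorem}

The lower bound in~(C) is the packing argument of Kolmogorov and Tikhomirov
\cite{kt}, which we include for completeness.

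\begin{proposition}[Bits needed by any fixed architecture]
\label{prop:entropy}
Fix $d,\alpha,\lambda,R$ as above, an architecture $\bm n$ and any
$\phi:\R\to\R$. Suppose that each $f\in\Hol$ is within $\varepsilon$, in
$\|\cdot\|_{\Linf}$, of some $\Phi\in\Nets(\bm n;\phi)$ with rational
parameters and $\bit(\Phi)\le b(\varepsilon)$, where $b(\varepsilon)\in\N_+$.
Then $b(\varepsilon)=\Omega(\varepsilon^{-d/\alpha})$ as $\varepsilon\to0$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:bits}.

\begin{remark}[Integer parameters]
The $(d,1)$ networks of \cite{cww} have integer parameters in the hidden layers
and activations that are constant on each $[n,n+1)$, $n\in\Z$. These features
can be kept. For $t\ge0$, write $\lfloor t\rfloor=A^2+r$ with the unique
integers $A\ge0$ and $0\le r\le2A$, and replace the second branch
of~\eqref{eq:tau} by $\sum_{k=1}^r(-1)^{\lfloor A/2^k\rfloor}$. Put
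$A_f:=2^K+\sum_{k=1}^{K-1}\beta_k2^k$. Since $K\le2A_f$,
identity~\eqref{eq:decode} holds for this activation with $A_f^2$ in place of
$\theta_f$. The integer $A_f^2$ has at most $2K+2$ binary digits, so the
accuracy and the order of the bit complexity are unchanged.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations.}
The folded path revisits grid points, and our mesh may be finer by a constant
factor. The constant in Theorem~\ref{thm:bits} therefore exceeds that of the
tree encoding in \cite{cww} by a factor depending on $d$ and $\alpha$. As in
that paper, the networks need exact arithmetic on one very long parameter, and
nothing is claimed about training. The further results of \cite{cww} on
continuous activations and vector-valued targets are not treated here.

\paragraph{Open problems.}
(i) Can a formula as short as~\eqref{eq:eta}, with no sum of variable length,
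attain $d+1$ neurons and $O(\varepsilon^{-d/\alpha})$ bits at once?
(ii) Our arguments do not decide the question, raised in \cite{cww}, of the
least neuron count for continuous activations in the uniform norm.

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{subsec:lower}}
\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:split}}
A function that depends on $\bx$ only through fewer than $d$ linear forms is
cylindrical, because the forms vanish on a common nonzero vector. If $n_1<d$,
this applies to $\Phi$, which is a function of $W_1\bx$, and we write
$\Phi=\Phi+0$. Otherwise $|\bm n|\le d$ forces $L=1$ and $n_1=d$. Then the term
of the last neuron depends on one linear form, and the rest of $\Phi$ depends
on $d-1$ of them. Both numbers are less than $d$. \qed

\subsection{Proof of Proposition~\ref{prop:four}}
Let $\Phi=F+G$, with $F$ constant along $\bv$ and $G$ constant along $\bw$.
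Rescale these vectors, and change the sign of one if necessary, so that
$\|\bv\|_2=\|\bw\|_2=\frac3{16}$ and $\bv\cdot\bw\ge0$. They may be parallel.
For every $\bx$,
\[
\Phi(\bx)-\Phi(\bx+\bv)-\Phi(\bx+\bw)+\Phi(\bx+\bv+\bw)=0,
\]
since the terms of $F$ cancel in pairs, and so do those of $G$.

Now let $\|\bx-\bc\|_2\le\frac1{16}$, so that $f_*(\bx)=1$. The vectors $\bv$,
$\bw$ and $\bv+\bw$ have lengths in $[\frac3{16},\frac6{16}]$. The other three
points are thus at distance between $\frac2{16}$ and $\frac7{16}$ from $\bc$,
so they lie in the cube and $f_*$ vanishes at them. The error $E:=f_*-\Phi$
therefore satisfies
\[
E(\bx)-E(\bx+\bv)-E(\bx+\bw)+E(\bx+\bv+\bw)=1,
\]
and one of the four points lies in
$Z:=\{\by\in[0,1]^d:|E(\by)|\ge\frac14\}$. As $\bx$ was any point of a ball,
four translates of $Z$ cover that ball. So $Z$ is not a null set. \qed

\section{Proof of Theorem~\ref{thm:elementary}}
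\label{app:elementary}
Let $r=r(\bx)$. As in~\eqref{eq:layer1}--\eqref{eq:layer2}, the outer
activation in~\eqref{eq:el-network} is evaluated at $sr+\xi_f$, whose integer
part is $sr$. Hence
\[
B\,\eta(sr+\xi_f)=B\,\{B^r\xi_f\}=\sum_{k=r}^{K-1}p_kB^{r-k}\in[p_r,p_r+1).
\]
So $\Phi^\eta_{f,\varepsilon}(\bx)$ and $f(\bx^{(r)})$ both lie in
$[-N+\delta p_r,\,-N+\delta p_r+\delta)$. By~\eqref{eq:close}, the error at
$\bx$ is at most $2\delta\le\varepsilon$. \qed

\section{Proofs of Section~\ref{sec:bits}}
\label{app:bits}

\subsection{Proof of Theorem~\ref{thm:bits}}
The second-layer bias of $\Phi^\tau_{f,\varepsilon}$ is
$\theta_f+r(1,\dots,1)$. It lies in $[0,K)$ and its denominator divides $2^K$,
so it takes $O(K)$ bits. The other parameters are $\pm M$, $(2M)^{j-1}$,
$\delta$ and $\delta q_0$, where $|q_0|\le R/\delta+1$. Each takes
$O(\log(1/\varepsilon))$ bits. By~\eqref{eq:rates}, the total is
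$O(\varepsilon^{-d/\alpha})$. The matching lower bound follows from
Theorem~\ref{thm:upper} and Proposition~\ref{prop:entropy}.

For $\Phi^\eta_{f,\varepsilon}$ we have $N\le\lceil R\rceil$ and
$s=O(\log(1/\varepsilon))$. The second-layer bias lies in $[0,sK)$ and its
denominator divides $2^{sK}$, so it takes $O(sK)$ bits. The other parameters
again take $O(\log(1/\varepsilon))$ bits each. \qed

\subsection{Proof of Proposition~\ref{prop:entropy}}
Let $3\varepsilon\le\min\{\lambda,R\}$, put
$m:=\lfloor(\lambda/(3\varepsilon))^{1/\alpha}\rfloor\ge1$, and let
$\Gamma:=\{0,\frac1m,\dots,1\}^d$. For nonempty $S\subseteq\Gamma$, the
function
\[
f_S(\bx):=\min\Bigl\{R,\ \lambda\min_{\by\in S}\|\bx-\by\|_\infty^\alpha\Bigr\}
\]
belongs to $\Hol$, because $\|\bx-\by\|_\infty^\alpha$ is a metric. It vanishes
on $S$ and is at least $3\varepsilon$ on $\Gamma\setminus S$. These continuous
functions are thus at mutual distance at least $3\varepsilon$, and no network
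is within $\varepsilon$ of two of them.

Let $P$ be the number of weights and biases in the architecture, and let
$b=b(\varepsilon)$. If $\bit(\Phi)\le b$, each parameter is determined by a
sign and two nonnegative integers below $2^b$. Consequently
$2^{(m+1)^d}-1\le2^{(2b+1)P}$, which gives
$b=\Omega((m+1)^d)=\Omega(\varepsilon^{-d/\alpha})$. \qed

\end{document}
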